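# Single-Run Optimization with a Fixed Simulation Length: Convergence, Cycles, and Prescribed Dynamics for the GI/G/1 Queue

Claude

*Autonomous unpublished manuscript*

**Abstract**

A steady-state system can be optimized in one run by alternating short simulations with gradient steps. Suppose that every simulation has the same length $t$, starts where the previous one ended, and ignores the effect of the parameter on its initial state. It is known that the method may then converge to the wrong value. We ask whether it has to converge at all. We take a GI/G/1 queue whose service times are linear in $d$ parameters ranging over a box, and minimize the mean sojourn time plus a separable, strongly convex cost, with gains $\gamma/n$. Under moment, density, and stability conditions, the iterates converge almost surely when $d\le2$. For each $t\ge2$, we construct an M/G/1 queue with $d=3$ for which they almost surely fail to converge, from every initial parameter. Further, for $t\ge 2$ and $d\ge2$, every inward-pointing $C^1$ vector field on a ball of dimension $d-1$ is the asymptotic mean dynamics for some queue, up to a time scale and an arbitrarily small $C^1$ error. Thus, although the objective is strongly convex, the mean dynamics can have many stable points if $d=2$, a limit cycle if $d\ge3$, and a chaotic attractor if $d\ge4$. These queues necessarily depend on $t$.

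## I. Introduction

Single-run optimization adjusts the parameters of a system while the system is being simulated. At each iteration, one simulates a few more customers, estimates a gradient, and makes a stochastic approximation (SA) step. L'Ecuyer, Giroux, and Glynn [15] studied many such schemes for a GI/G/1 queue with one parameter (see also [16]). They found that the number $t$ of customers per iteration must usually grow.

Two of their variants are finite differences with common random numbers (FDC), and infinitesimal perturbation analysis with the accumulator reset between iterations (IPA-Z). With $t$ fixed, both settled quickly in their experiments, but on a wrong value. They proved convergence to a generally wrong value for FDC with $t=1$. They also favored, on intuitive grounds, starting each iteration from a terminal state of the preceding one.

In this paper, we ask whether this fixed-length algorithm must settle on *some* value. Its two nearest relatives suggest that it must. If every iteration starts from an empty system, IPA-Z is a stochastic gradient method for a strongly convex finite-horizon cost. If both the state and the accumulator are kept, it follows on average the gradient of the strongly convex steady-state cost.

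For the intermediate scheme, the answer depends on the number $d$ of parameters. We assume linear service times, a separable cost, and a box constraint (Assumption 1). The answer is then yes for $d\le2$. It is no for $d=3$ and each $t\ge2$, even with Poisson arrivals. With general arrivals, the algorithm is asymptotically confined to a surface of dimension $d-1$, on which it can be made to approximate any inward-pointing $C^1$ vector field.

Convergence results for queues, such as [6, 7, 17], use estimators that are unbiased in steady-state or whose bias vanishes. Massé and Ollivier [18] prove local convergence of truncated backpropagation with growing windows. For a persistent bias, Tadić and Doucet [23] place the iterates near the stationary points, without deciding whether they converge. Nota and Thomas [19] show that a common biased policy gradient is not a gradient field. Piliouras and Yu [21] obtain chaos in performative prediction, but from a constant step that is too large; their continuous-time dynamics converge. To our knowledge, the question above has not been considered.

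Our arguments borrow from several sources. The mean dynamics turn out to be competitive, and the loss of one dimension in such systems is due to Hirsch [11]. Smale [22] showed that abstract competitive systems can carry arbitrary dynamics in codimension one. Here, the vector field cannot be chosen freely: it must come from a queue, and the main task is to build that queue. We do so by making the queue compute a neural network. The use of networks to approximate dynamical systems is classical [9].

Benaïm [3] and Benaïm and Faure [4] study SA with cooperative mean dynamics. Our result for $d=2$ gives a single limit point, allowing queueing noise, projections, a merely Lipschitz field, and non-isolated equilibria. Benaïm and Hirsch [5] found a similar contrast between two and three players in fictitious play. To exclude unstable equilibria, we adapt the method of Pemantle [20].

Section II describes the model, the algorithm, and its mean field. Section III states the main results. Appendix I recalls what we need from the literature, and Appendix II contains the proofs.

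## II. A GI/G/1 queue with several parameters

### A. *The model*

Customer $i$ brings a vector $Z_i\in[0,\infty)^d$ of amounts of work and has service time $\theta\cdot Z_i$. The time between arrivals $i$ and $i+1$ is $\nu_i$. The two sequences are i.i.d. and independent of each other. Let $m=E[Z]$. The waiting times obey
$$W_{i+1}=(W_i+\theta\cdot Z_i-\nu_i)^+ .$$
The parameter lies in $\Theta=\prod_j[\ell_j,u_j]$, where $0<\ell_j<u_j$. The objective is $\alpha=w+C$, where $w(\theta)$ is the steady-state mean sojourn time. For $d=1$, this is the scale-parameter model of [15].

**Assumption 1.** *(i) $Z$ has finite moments of all orders, $\nu$ has a bounded density, and $u\cdot m<E[\nu]<\infty$.*

*(ii) $C(x)=\sum_jC_j(x_j)$, where each $C_j$ is twice continuously differentiable and $C_j''\ge\kappa>0$.* ∎

A stationary waiting time is a supremum of affine functions of $\theta$. So $w$ is convex and $\alpha$ is strongly convex. Inequalities between vectors are componentwise, $e_j$ is the $j$-th unit vector, and $\mathbf 1=(1,\dots,1)$.

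### B. *The fixed-length algorithm*

Fix $t\ge1$, $\gamma>0$, and $\theta_1\in\Theta$. With $\pi_\Theta$ the projection on $\Theta$, let
$$\theta_{n+1}=\pi_\Theta\big(\theta_n-(\gamma/n)Y_n\big).\tag{1}$$
Iteration $n$ simulates customers $(n-1)t+1,\dots,nt$. The first of them has waiting time $s_n$, where $s_1=0$. We allow either of two estimators.

For *IPA-Z*, simulate at $\theta_n$ and take
$$Y_n=\nabla C(\theta_n)+\frac1t\sum_{(n-1)t<j\le i\le nt}Z_j\,I(W_{j+1}>0,\dots,W_i>0).\tag{2}$$
The sum is the gradient of the total sojourn time of these customers, for fixed $s_n$. Then put $s_{n+1}=W_{nt+1}$.

For *FDC*, replace that gradient by central differences. They come from $2d$ subruns at $\theta_n\pm c_ne_j$, all started from $s_n$ and using the same $Z_i$ and $\nu_i$. The state $s_{n+1}$ is the terminal state of any one subrun, chosen without looking at later customers. We require $0<c_n\le c_0/n$, where $c_0<\min_j\ell_j$ and $\bar u=u+c_0\mathbf 1$ satisfies $\bar u\cdot m<E[\nu]$. For IPA-Z, let $\bar u=u$.

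All our results hold for both estimators.

### C. *The mean field*

For the stationary queue at parameter $\theta$, define
$$p_k(\theta)=E[Z_0\,I(W_1>0,\dots,W_k>0)],\qquad \omega_k=(1-k/t)^+,$$
with $p_0=m$. The stationary mean of (2) is
$$F=\nabla C+g,\qquad g=\sum_{k\ge0}\omega_kp_k.\tag{3}$$

**Proposition 1.** *Under Assumption 1, $F$ is Lipschitz on $\Theta$ and*
$$F(\theta)-F(\theta')\ge\kappa(\theta-\theta')\quad\text{whenever }\theta\ge\theta'.\tag{4}$$
*Also, $\nabla w=\sum_kp_k$, and the Lipschitz constant of $F-\nabla\alpha$ tends to zero as $t\to\infty$.* ∎

Let $\Phi$ be the semiflow on $\Theta$ of $\dot x=-F(x)$, where a coordinate at one of its bounds is held there while its velocity points outward. The *equilibria* of $\Phi$ are the points $a$ with $F(a)\cdot(b-a)\ge0$ for all $b\in\Theta$. Put $\tau_n=\sum_{i<n}\gamma/i$, and let $x(\tau)=\theta_n$ for $\tau_n\le\tau<\tau_{n+1}$.

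**Proposition 2.** *Under Assumption 1, there are an integrable random variable $\Xi$ and constants $K_T$ such that, for all $T>0$, $n\geq 1$, and $\tau_n\le\tau<\tau_{n+1}$,*
$$\sup_{0\le v\le T}|x(\tau+v)-\Phi_v(x(\tau))|\le K_T\,\gamma\,\Xi\,n^{-1/4}.\tag{5}$$
*Both $K_T$ and $E[\Xi]$ are bounded uniformly over $\gamma\le1$.* ∎

Let $L$ be the set of limit points of $\{\theta_n\}$. Let $\mathcal A$ be the union of the *complete* orbits of $\Phi$, that is, those defined for all real times. By (5) and Theorem 1 of Appendix I, $L$ is almost surely invariant, so $L\subset\mathcal A$. In particular, if $\theta_n$ converges, its limit is an equilibrium.

## III. Long-run behavior of the algorithm

Let $H=\{y\in\mathbb R^d:\mathbf 1\cdot y=0\}$. We often write $\theta=(1+r)\mathbf 1+y$, with $r\in\mathbb R$ and $y\in H$.

### A. *Cases of convergence*

**Proposition 3.** *Let Assumption 1 hold.*

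*(a) $\mathcal A$ is the graph of a Lipschitz function $r=r(y)$ over a subset of $H$.*

*(b) If $d\le2$, then for every $t$, $\theta_n$ converges with probability one.*

*(c) For any $d$, the same holds if $t=1$ or if $t$ exceeds a threshold that depends on the model.* ∎

For $d=1$, the equilibrium is unique by (4). Since $g$ increases to $w'$ with $t$, this equilibrium decreases to the optimum, as was expected in [15].

### B. *An M/G/1 queue with three parameters*

**Proposition 4.** *Let $t\ge2$ and $\Theta=[4/5,6/5]\times[1/2,3/2]^2$. There is a model satisfying Assumption 1, with Poisson arrivals, five possible values for $Z$, and a quadratic cost $C$, such that*
$$P(\theta_n\text{ converges})=0\qquad\text{for every }\gamma>0\text{ and every }\theta_1\in\Theta.\quad ∎$$

The example contains rare, very long jobs whose length is controlled by the second parameter. They determine how often other customers fall inside a long busy period, and so they strongly affect the derivative with respect to the first parameter. In the true Hessian, this effect has a symmetric counterpart, produced at the *end* of the long busy period. A window of $t$ customers almost never contains both the long job and that end. The Jacobian of $F$ is therefore asymmetric, and the asymmetry can make its only equilibrium unstable.

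### C. *Prescribed dynamics*

Let $B=\{y\in H:|y|\le1/4\}$. An *attractor* is a nonempty compact invariant set that uniformly attracts one of its neighborhoods.

**Proposition 5.** *Let $t\ge2$, $d\ge2$, $\delta>0$, and $\Theta=[1/2,3/2]^d$. Let $V:B\to H$ be a $C^1$ vector field with $y\cdot V(y)<0$ on $\partial B$. There is a model satisfying Assumption 1, with finitely many values for $Z$, a smooth interarrival density, and a quadratic cost, that has the following properties.*

*(a) There are $\lambda>0$ and $C^1$ maps $\rho:B\to\mathbb R$ and $\tilde V:B\to H$ with*
$$\|\rho\|_{C^1}+\|\tilde V-V\|_{C^1}<\delta$$
*such that the surface $S=\{(1+\rho(y))\mathbf 1+y:y\in B\}$ lies in the interior of $\Theta$, is forward invariant under $\Phi$, and contains $\mathcal A$. The motion on $S$ is $\dot y=\lambda\tilde V(y)$.*

*(b) For every $\gamma$ and $\theta_1$, $L$ is almost surely the lift to $S$ of an internally chain transitive set of $\tilde V$. The lift of a hyperbolic unstable equilibrium of $\tilde V$ has probability zero of being the limit.*

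*(c) If $A$ is an attractor of $\tilde V$ and $\theta_1$ is close enough to its lift, then $L$ is contained in that lift with probability $1-O(\gamma)$ as $\gamma\to0$.* ∎

The idea is the following. Suppose that a customer with work $z^+$ finds the system empty and is followed by one with work $z^-$. Whether the third customer waits is a sigmoidal function of $\theta\cdot(z^++z^-)$. If he does wait, the contribution to $g$ is $\omega_2z^++\omega_1z^-$. For the true gradient, both weights would be one and these two directions would coincide. Truncation makes $\omega_1\ne\omega_2$, so their components in $H$ can be chosen independently. Each pair of customer types then acts as one unit of a neural network.

**Proposition 6.** *For each $t\ge2$, each of the following occurs for some model satisfying Assumption 1.*

*(a) For $d=2$ and any given $k$, there are $k$ distinct points, each of which is the limit of $\theta_n$ with probability $1-O(\gamma)$ when $\theta_1$ is near it.*

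*(b) For any given $d\ge3$, there is a simple closed curve in the interior of $\Theta$ that equals $L$ almost surely, for every $\gamma$ and $\theta_1$.*

*(c) For any given $d\ge4$, the mean dynamics have a chaotic (nontrivial hyperbolic) attractor, which contains $L$ with probability $1-O(\gamma)$ when $\theta_1$ is near it.* ∎

In (c), we do not claim that $L$ is the whole attractor.

## IV. Conclusion

The settling observed in [15] for a fixed simulation length is guaranteed, under Assumption 1, for one or two parameters. With three, carrying the state of the queue from one iteration to the next without its derivative can destroy convergence, however small the gain constant is.

Our examples are existence results. Their mean fields are weak compared with the noise, so their asymptotic behavior may appear only in very long runs. How common it is in models of practical size remains to be investigated. The same question can also be asked of regenerative estimators with a fixed number of cycles.

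## Appendix I. Results from the literature

**Theorem 1.** (Benaïm and Hirsch; see [2, Lemma 5.2, Proposition 5.3, Theorem 5.7].) *Let $\Phi$ be a continuous semiflow on a compact metric space. Let $x$ be a continuous path such that, for each $T$, the distance from $x(\tau+v)$ to $\Phi_v(x(\tau))$ tends to zero as $\tau\to\infty$, uniformly for $0\le v\le T$. Then the limit set $L$ of $x$ is internally chain transitive. In particular, $L$ is compact and connected, $\Phi_v(L)=L$ for all $v\geq 0$, and no nonempty relatively open $U\subsetneq L$ satisfies $\Phi_T(\overline U)\subset U$ for some $T>0$.* ∎

We apply this to the linear interpolation of the iterates, which differs from $x(\tau)$ by $o(1)$.

**Theorem 2.** (Fenichel [8], special case.) *Let $\mathbb T$ be a flat torus and let $f$ be smooth, with $f(0)=0<f'(0)$. Every vector field on $[-r_0,r_0]\times\mathbb T$ that is sufficiently $C^1$-close to $(-f(r),0)$ has an invariant $C^1$ graph $r=\rho(y)$. Moreover, $\|\rho\|_{C^1}$ tends to zero with the size of the perturbation.* ∎

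**Theorem 3.** (Hornik [12, Theorem 3].) *If $\sigma\in C^1(\mathbb R)$ is bounded and nonconstant, then finite linear combinations of the functions $\sigma(b\cdot y+\beta)$ approximate any $C^1$ function of $y$ in the $C^1$ norm on compact sets.* ∎

We also use the following standard facts.

- The Skorokhod reflection map on an interval, and hence on a box, is Lipschitz in the supremum norm [14].
- A stable queue whose service times have all moments has busy periods whose numbers of customers have all moments. A stopped sum has all moments if its i.i.d. terms and its stopping time do [10, Theorems III.3.1 and I.5.2].
- A hyperbolic equilibrium of a $C^2$ field has a $C^2$ local stable manifold. Hyperbolic equilibria, periodic orbits, and attractors persist, as isolated invariant sets, under $C^1$-small perturbations [13].

## Appendix II. Proofs

Below, $K$ and $c$ denote positive constants whose values may change from line to line.

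PROOF of Proposition 1. Construct the stationary queues for all $\theta$ from one two-sided input sequence. Each $W_i(\theta)$ is non-decreasing in $\theta$, and so is each $p_k$. With Assumption 1 (ii), this gives (4).

Let $D_i$ be the sum of $|Z_j|$ over the predecessors of customer $i$ in his busy period at parameter $u$. This variable has all moments, and $|W_i(\theta)-W_i(\theta')|\le D_i|\theta-\theta'|$. At a given $\theta$, ties have probability zero, so
$$\nabla W_0=\sum_{k\ge1}Z_{-k}\,I(W_{-k+1}>0,\dots,W_0>0)\quad\text{a.s.}$$
Dominated convergence and stationarity give $\nabla w=\sum_kp_k$.

Suppose that the indicators defining $p_k(\theta)$ and $p_k(\theta')$ differ. Then, for some $0\le i<k$, the variable $\nu_i$ lies between $W_i(\theta)+\theta\cdot Z_i$ and $W_i(\theta')+\theta'\cdot Z_i$. Also, the event
$$B_{ik}=\Big\{W_0(u)+\sum_{0\le j<k}u\cdot Z_j>\sum_{0\le j<k,\ j\ne i}\nu_j\Big\}$$
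occurs. Neither this interval nor this event involves $\nu_i$. By negative drift and the moment assumption (truncating the $\nu_j$ if necessary), $P(B_{ik})\le Kk^{-6}$. Integrating first over $\nu_i$ and then using the Cauchy–Schwarz inequality,
$$|p_k(\theta)-p_k(\theta')|\le K|\theta-\theta'|\sum_{i<k}E\big[|Z_0|(D_i+|Z_i|);B_{ik}\big]\le Kk^{-2}|\theta-\theta'|.$$
So $F$ is Lipschitz. The Lipschitz constant of $F-\nabla\alpha$ is at most $K\sum_{k\ge1}\min(k/t,1)k^{-2}$, which tends to zero. ∎

We now cut the run into cycles that do not depend on the algorithm. Run a queue at parameter $\bar u$, initially empty, on the same input. By induction, it dominates every waiting time in every subrun. Let $1=n_1<n_2<\cdots$ be the iterations whose first customer finds this queue empty. Then $s_{n_k}=0$.

Cycle $k$ consists of the $N_k=n_{k+1}-n_k$ iterations starting at $n_k$. The inputs of the cycles are i.i.d. Let $E_k$ denote expectation given the cycles before the $k$-th, and let $\Lambda_k$ be the sum of $1+|Z_i|$ over the customers of cycle $k$. A cycle ends when the cumulated sizes of the busy periods return to $0$ modulo $t$. This is a return time of a random walk on a finite group, so the number of busy periods has a geometric tail. Hence $\Lambda_k$ has all moments.

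**Proposition 7.** *Under Assumption 1,*
$$\sum_{n_k\le i<n_{k+1}}\frac{Y_i-F(\theta_i)}{i}=\frac{\xi_k+\epsilon_k}{n_k},$$
*where $E_k[\xi_k]=0$, $|\xi_k|\le K\Lambda_k$, and $E_k|\epsilon_k|\le Kn_k^{-2/3}$. The constant $K$ is uniform over $\gamma\le1$.*

PROOF. Write $n=n_k$ and $\Lambda=\Lambda_k$. Consider a *frozen* queue, started empty at the beginning of the cycle and run at the constant parameter $\theta_n$. Let $\hat Y_i$ be the second term of (2) for this queue, and put $\xi_k=\sum_i(\hat Y_i-g(\theta_n))$, summed over the cycle. At a constant parameter $\theta$, the long-run average of the $\hat Y_i$ is $g(\theta)$, by coupling with the stationary queue and the ergodic theorem. The renewal-reward theorem then gives $E_k[\xi_k]=0$.

For either estimator, the sums of $|Y_i|$ and of $|\hat Y_i|$ over the cycle are at most $K\Lambda$. So $|\xi_k|+|\epsilon_k|\le K\Lambda$, and every parameter value used in the cycle is within $K\Lambda/n$ of $\theta_n$. Let $U_j=W_j+\theta_n\cdot Z_j-\nu_j$ in the frozen queue. Its counterpart in any subrun differs from it by at most $K_1\Lambda^2/n$, for a constant $K_1$.

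Suppose that $|U_j|>K_1\Lambda^2/n$ throughout the cycle. Then the same customers wait in all subruns and in the frozen queue. In particular, the FDC subruns of one iteration all evaluate the same affine function. Thus $Y_i=\nabla C(\theta_i)+\hat Y_i$ for both estimators. Since $g$ is Lipschitz and $|n/i-1|\le\Lambda/n$, we get $|\epsilon_k|\le K\Lambda^2/n$.

Put $b=n^{1/12}$. If the supposition fails and $\Lambda\le b$, then one of the first $b$ values of $|U_j|$ is at most $K_1b^2/n$. Since $\nu$ has a bounded density, this has probability at most $Kb^3/n$. Therefore
$$E_k|\epsilon_k|\le K/n+Kb^4/n+KE_k[\Lambda;\Lambda>b]\le Kn^{-2/3}.\quad ∎$$

**Proposition 8.** *Let Assumption 1 hold. Suppose that $Z$ takes finitely many values $z$, not all in one affine hyperplane, and that $P(\nu>\bar u\cdot z)>0$ for each of them. Let $a$ be a zero of $F$ in the interior of $\Theta$, near which $F$ is $C^2$. Suppose that $-DF(a)$ has an eigenvalue with positive real part and none on the imaginary axis. Then $P(\theta_n\to a)=0$.*

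PROOF. In stable and unstable linear coordinates centered at $a$, the local stable manifold is a $C^2$ graph $x_u=\psi(x_s)$ with $D\psi(0)=0$. Put $X=x_u-\psi(x_s)$. The $C^1$ function $-DX\,F$ vanishes where $X=0$. It therefore equals $M(\theta)X$, where $M$ is continuous and $M(a)$ is the unstable block of $-DF(a)$.

Choose an inner product and a small closed ball $U$ around $a$, interior to $\Theta$, such that $v\cdot M(\theta)v\ge0$ for all $v$ and all $\theta\in U$. Extend $X$ from $U$ to a $C^2$ function on $\Theta$. Let $X_j=X(\theta_{n_j})$ and $\Delta_j=X_{j+1}-X_j$. We always have $|\Delta_j|\le K\Lambda_j/n_j$. We claim that, when $\theta_{n_j}\in U$ and $j$ is large,
$$X_j\cdot E_j[\Delta_j]\ge-K|X_j|\,n_j^{-5/3},\qquad E_j|\Delta_j|^2\ge c\,n_j^{-2}.\tag{6}$$

The projection is inactive during the cycle unless $\Lambda_j\ge cn_j$. So Proposition 7 and Taylor's formula give
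$$E_j[\Delta_j]=\gamma E[N_1]\,n_j^{-1}M(\theta_{n_j})X_j+O(n_j^{-5/3}),$$
which proves the first inequality.

For the second, fix a value $z$. With a fixed positive probability, the next $t$ customers all have $Z_i=z$ and $\nu_i>\bar u\cdot z$. The cycle is then a single iteration, with $Y=\nabla C+z$. The differences of the values $z$ span $\mathbb R^d$, and $DX$ does not vanish on $U$. So $\max_z|DX\,(\nabla C+z)|$ is bounded below on $U$. This proves (6).

Now condition on the cycles before the $k$-th, with $k$ large, and write $n=n_k$. Note that $n_j\ge n+j-k$ for $j\geq k$. Let $c'=c/E[N_1]$, with $c$ as in (6), and let $b=(c'/8)^{1/2}$. Let $T$ be the first $j\ge k$ such that $\theta_{n_j}\notin U$ or $|X_j|\ge bn^{-1/2}$.

We first show that $P(T<\infty)\ge1/2$, and may assume that $T>k$. Since $E_j[1/n_j-1/n_{j+1}]\le E[N_1]n_j^{-2}$, the conditional drifts of $|X_j|^2+c'/n_j$ before $T$ have sum at least $-Kn^{-7/6}$. Also,
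$$E_k\sup_{j\ge k}|\Delta_j|^2\le\Big(\sum_{j\ge k}E_k|\Delta_j|^4\Big)^{1/2}\le Kn^{-3/2}.$$
Stopping at $\min(T,j)$ and letting $j\to\infty$, we obtain
$$\frac{c'}n\le\frac{2b^2}n+\frac{c'}nP(T<\infty)+o(1/n).$$
This gives $P(T<\infty)\ge1/2$ for large $k$.

From time $T$ until the exit from $U$, use $|X_{j+1}|\ge|X_j|+v_j\cdot\Delta_j$, where $v_j=X_j/|X_j|$ (or $0$ if $X_j=0$). By (6), the conditional means of the terms $v_j\cdot\Delta_j$ have partial sums at least $-Kn^{-2/3}$. The centered terms form a martingale $\mathcal M$ of total variance at most $\sigma^2=K/n$. Doob's inequality, applied to $(\sigma^2/h-\mathcal M)^2$, gives
$$P(\inf\mathcal M<-h)\le\sigma^2/(\sigma^2+h^2).$$
Take $h=bn^{-1/2}/2$. With probability bounded below, either $\theta_{n_j}$ leaves $U$ or $|X_j|\ge bn^{-1/2}/4$ for all $j\ge T$.

Hence, for each $l$, the conditional probability of the event $\{\theta_{n_j}\in U\text{ for all }j\ge l,\ X_j\to0\}$ stays bounded away from one as $k\to\infty$. By Lévy's zero-one law, this event has probability zero. ∎

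PROOF of Proposition 2. Define
$$\Xi_1=\sup_k\Big|\sum_{j\le k}n_j^{-3/4}(\xi_j+\epsilon_j)\Big|,\qquad \Xi_2=\sup_k\Lambda_k/\sqrt k,\qquad \Xi=\Xi_1+\Xi_2.$$
Since $n_j\ge j$, Proposition 7 and Doob's inequality give $E[\Xi_1]\le K$. Also, $\Xi_2\geq 1$ and $E[\Xi_2^4]\le\sum_kE[\Lambda_1^4]/k^2<\infty$.

Split $\sum_{i=n}^{n'}(Y_i-F(\theta_i))/i$ into complete cycles and at most two incomplete ones. By summation by parts, the complete cycles contribute at most $2\Xi_1n^{-1/4}$. A part of cycle $k$ contributes at most $K\Lambda_k/\max(n,k)\le K\Xi_2n^{-1/2}$.

By (1), $x(\tau+\cdot)$ is the Skorokhod reflection of the step path that starts at $x(\tau)$ and has jumps $-(\gamma/i)Y_i$. By the above bounds, this path is uniformly within $K\gamma\Xi n^{-1/4}$ of
$$v\mapsto x(\tau)-\int_0^vF(x(\tau+v'))\,dv'.$$
The orbit of $\Phi$ solves the same reflected equation with no error. Since $F$ and the reflection map are Lipschitz, Gronwall's inequality gives (5). ∎

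PROOF of Proposition 3. (a) Let $x$ and $x'$ be complete orbits. Suppose that all components of $\Delta=x-x'$ are positive at time $0$. While this holds, $x_j$ is not at its lower bound and $x'_j$ is not at its upper bound, so reflection can only decrease $\Delta_j$. By (4), $\dot\Delta_j\le-\kappa\Delta_j$. Going backward in time, the components stay positive and $\Delta(-v)\ge e^{\kappa v}\Delta(0)$ for all $v\geq 0$. This is impossible in a bounded set. Thus,
$$\text{no difference of two points of }\mathcal A\text{ has all its components positive.}\tag{7}$$
For two points of $\mathcal A$, this gives $|r-r'|\le\max_j|y_j-y'_j|$, which proves (a).

(c) In both cases, $(F(\theta)-F(\theta'))\cdot(\theta-\theta')\ge\kappa|\theta-\theta'|^2/2$. For $t=1$, this holds because $g$ is constant. For large $t$, it follows from Proposition 1 and the convexity of $w$. So $\Phi$ contracts distances exponentially and $\mathcal A$ is a single point.

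(b) For $d=1$, (7) shows that $\mathcal A$ is a single point. Let $d=2$, and fix a sample path on which (5) holds with $\Xi<\infty$. By (a), the coordinate $y$ identifies the connected set $L$ with a compact interval. Two orbits in $L$ cannot cross without merging, so each $\Phi_T$ is non-decreasing on that interval.

If $\Phi_T(a)$ lay to the right of some $a\in L$, the set of points to the right of $a$ would contradict Theorem 1. The same is true on the left. Hence every point of $L$ is an equilibrium.

Two equilibria with $a\ge b$ satisfy $0\ge(F(a)-F(b))\cdot(a-b)\ge\kappa|a-b|^2$. So each edge of $\Theta$ contains at most one equilibrium. Suppose that $L$ is not a single point. We can then choose $a\in L$ that is interior to $\Theta$ and is not an endpoint of $L$.

Each $\theta$ near $a$ can be written uniquely as $\theta=b+R(\theta)\mathbf 1$, with $b\in L$. Here $b$ is near $a$, so $F(b)=0$. By (7), for any real $h$,
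$$\theta\ge\theta'+h\mathbf 1\quad\text{implies}\quad R(\theta)\ge R(\theta')+h.\tag{8}$$
In particular, $R$ is 1-Lipschitz. Also, $|F|\le K|R|$. By (4), $F\ge\kappa R\mathbf 1$ where $R\ge0$, and $F\le\kappa R\mathbf 1$ where $R\le0$. With (8), this shows that $|R|$ decays at exponential rate at least $\kappa$ along orbits near $a$. Hence there is a ball $U$ around $a$ such that, for $\theta\in U$ and $v\ge0$,
$$|R(\Phi_v(\theta))|\le e^{-\kappa v}|R(\theta)|,\qquad|\Phi_v(\theta)-\theta|\le K|R(\theta)|.$$

Take a late time $\tau$ at which the iterate $x(\tau)$ is close to $a$. Let $R_i=|R(x(\tau+i))|$, and let $\delta_i$ be the bound (5) at time $\tau+i$ with $T=1$. Since $n$ grows exponentially with $\tau_n$, we have $\sum_i\delta_i\to0$ as $\tau\to\infty$. As long as $x(\tau+i)\in U$,
$$R_{i+1}\le e^{-\kappa}R_i+\delta_i,\qquad\sup_{0\le v\le1}|x(\tau+i+v)-x(\tau+i)|\le KR_i+\delta_i.$$
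Summing, the displacement from $x(\tau)$ is at most $K(R_0+\sum_i\delta_i)$. This can be made arbitrarily small by the choice of $\tau$. By induction, the path never leaves $U$, and $L$ lies in an arbitrarily small ball around $a$. This is a contradiction. ∎

PROOF of Proposition 4. *Step 1: a formula for $g$.* Let the arrival rate be $1$. Let $A_j$ be the number of arrivals during the service of customer $j$, and $Q_j$ the number of customers he leaves behind. Then $Q_j=(Q_{j-1}-1)^++A_j$, and almost surely $W_{j+1}>0$ if and only if $Q_j>0$. Put
$$a_i(\theta)=E\big[e^{-\theta\cdot Z}(\theta\cdot Z)^i/i!\big],\qquad b_i(\theta)=E\big[Ze^{-\theta\cdot Z}(\theta\cdot Z)^i/i!\big].$$
The stationary law of $Q$ satisfies $\pi_0=1-m\cdot\theta$ and $\pi_q=\pi_0a_q+\sum_{l=1}^{q+1}\pi_la_{q+1-l}$ (see [1]). So each $\pi_q/\pi_0$ is a polynomial in $1/a_0$ and finitely many $a_i$.

We have $p_k=m-E[Z_0;\,Q_j=0\text{ for some }0\le j<k]$. Decompose the last event according to the first such $j$ and the values of $Q_{-1},A_0,\dots,A_j$. Since $Q$ decreases by at most one per step, there are finitely many cases, and each has $A_0<k$. Each contributes a term $\pi_qb_ia_{i_1}\cdots a_{i_j}$. Hence
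$$g(\theta)=\frac{t+1}2\,m-(1-m\cdot\theta)\sum_{i=0}^{t-2}R_i(a_0,a_1,\dots)\,b_i,\tag{9}$$
where the $R_i$ are polynomials in $1/a_0$ and finitely many $a_l$, with coefficients depending only on $t$.

At $(a_0,a_1,\dots)=(1,0,0,\dots)$, only the cases with $Q_{-1}=0$ and $A_1=\dots=A_j=0$ remain. So $R_i=\sum_{k>i}\omega_k$ there. With these values, define $\chi(v)=e^{-v}\sum_iR_iv^i/i!$. Then $\chi(0)>0$ and $\chi'(0)=-\omega_1$.

*Step 2: the law of $Z$.* Let $\zeta=(2,0,1)$. For small $\eta>0$, define the finite measure
$$\mu=\frac{\delta_{\eta\mathbf 1}+\delta_{\eta\zeta}}{\omega_1\eta^2}+\frac{6}{\chi(0)\eta^5}\,\delta_{\eta^3e_1}.$$
For much smaller $\varepsilon>0$, let the law of $Z$ consist of $\varepsilon\mu$, a mass $\varepsilon\eta^2$ at $e_2/\varepsilon$, and the remaining mass at $\varepsilon^2\mathbf 1$. Take
$$C(\theta)=-g(\mathbf 1)\cdot\theta+\varepsilon^2|\theta-\mathbf 1|^2/2.$$

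Fix $\eta$ and let $\varepsilon\to0$. Then $m=\eta^2e_2+O(\varepsilon)$, so Assumption 1 holds. In $C^1(\Theta)$, we have $a_0=1+O(\varepsilon)$, $a_i=O(\varepsilon)$ for $i\ge1$, and
$$b_i=\varepsilon\int ze^{-\theta\cdot z}\frac{(\theta\cdot z)^i}{i!}\,\mu(dz)+O(\varepsilon^2).$$
By (9), $F/\varepsilon$ converges in $C^1(\Theta)$ to $G(\theta)-G(\mathbf 1)$, where
$$G(\theta)=-(1-\eta^2e_2\cdot\theta)\int z\,\chi(\theta\cdot z)\,\mu(dz).$$

Now let $\eta\to0$. By Taylor's formula, the last integral equals $h-(\mathbf 1\mathbf 1^{\mathsf T}+\zeta\zeta^{\mathsf T})\theta+O(\eta)$ in $C^1(\Theta)$, where the vector $h=6\eta^{-2}e_1+O(\eta^{-1})$ does not depend on $\theta$. Therefore, $F/\varepsilon$ can be made arbitrarily $C^1$-close to $J(\theta-\mathbf 1)$, where
$$J=\mathbf 1\mathbf 1^{\mathsf T}+\zeta\zeta^{\mathsf T}+6e_1e_2^{\mathsf T}=\begin{pmatrix}5&7&3\\1&1&1\\3&1&2\end{pmatrix}.$$

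*Step 3: the equilibria.* The characteristic polynomial of $J$ is $v^3-8v^2-6$. It has exactly one real root, which exceeds $8$. Since the roots sum to $8$, the other two have negative real part. So $-J$ is hyperbolic and unstable.

Let $\mathbf 1+x$ be an equilibrium in $\Theta$ for the field $J(\theta-\mathbf 1)$. The lower right $2\times2$ block of $J$ is symmetric and positive definite, so $x_1$ determines $(x_2,x_3)$ uniquely. The solution is $(x_1,-2x_1)$, because this point is feasible and annihilates the last two rows. The first row then equals $6x_1$, which forces $x_1=0$.

By compactness, all equilibria of a nearby field are close to $\mathbf 1$, and are therefore interior zeros. Since $J$ is invertible, a $C^1$-nearby field has exactly one such zero, and it is hyperbolic and unstable.

Finally, $F$ is smooth by (9). The five values of $Z$ lie in no affine hyperplane, since they include two multiples of $\mathbf 1$ and the vectors $\mathbf 1,\zeta,e_1$ are linearly independent. Proposition 8 thus excludes the only possible limit. ∎

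PROOF of Proposition 5. *Step 1: the queue.* Extend $V$ to a $C^1$ field on $H$ with $y\cdot V(y)<0$ for $|y|\ge1/4$. Let $U$ have a smooth even density $\varphi$, supported in $[-1,1]$, with $\varphi(0)>0$. Let $\sigma_1$ be its distribution function, and $\sigma_2$ that of the sum of two independent copies.

By Theorem 3, choose $a_i,b_i\in H$ and $\beta_i\in\mathbb R$, for $i=1,\dots,M$, such that
$$V_0(y)=-y-\sum_ia_i\,\sigma_2(b_i\cdot y+\beta_i)$$
is within $\delta/2$ of $V$ in $C^1(B)$, and $y\cdot V_0(y)<0$ for $1/4\le|y|\le\sqrt d$. Among the terms, include some with $a_i=0$ and $\beta_i=0$ whose $b_i$ span $H$. Since $\omega_1>\omega_2$, there are $y_i^\pm\in H$ with
$$y_i^++y_i^-=b_i,\qquad\omega_2y_i^++\omega_1y_i^-=a_i.$$

Choose distinct $h_i\in(0,1/2)$. Let $Z$ take each of the following values with probability $q=1/(2M+1)$:
$$z_0=\frac{\mathbf 1}d,\qquad z_i^+=(1+h_i+\eta\beta_i)\frac{\mathbf 1}d+\eta y_i^+,\qquad z_i^-=(1-h_i)\frac{\mathbf 1}d+\eta y_i^-.$$
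Let $\nu=1+\eta U$ with probability $\varepsilon$ (a *short* gap), and $\nu=20+\eta U$ otherwise.

Let $D=\{|r|\le1/2,\ |y|\le\sqrt d\}$, which contains $\Theta$, and let $D_0=D\cap\{|r|\le\eta\}$. On $D_0$ and for a short gap, $\theta\cdot Z-\nu$ is within $O(\eta)$ of a nominal value $0$, $h_i$, or $-h_i$, according to the type. Fix $\eta\in(0,1/4)$ so small that:

- the values of $Z$ are distinct and have positive components;
- all service times on $D$ lie in $(0,3)$;
- on $D_0$, a sum of one or two such increments has the sign of its nominal value whenever that value is nonzero.

From now on, only $\varepsilon$ varies, and it tends to zero.

*Step 2: expansion of $g$.* Let $\mathcal E_n$ be the event that the first $n$ partial sums of $\theta\cdot Z_j-\nu_j$ are positive. Thus, customer $n+1$ belongs to the first busy period exactly on $\mathcal E_n$. By (3) and the renewal-reward theorem,
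$$g=m+\frac{\sum_{n\ge1}G_n}{1+\sum_{n\ge1}P(\mathcal E_n)},\qquad G_n=E\Big[\sum_{j=1}^n\omega_{n+1-j}Z_j;\ \mathcal E_n\Big].$$
Long gaps exceed $19$ and service times are below $3$. So $\mathcal E_n$ requires at least $\lceil5n/6\rceil$ short gaps, which has probability at most $2^n\varepsilon^{\lceil5n/6\rceil}$.

Given the customer types and which gaps are short, the increments are independent, with smooth densities that $\theta$ merely translates. Differentiating their product shows that the conditional probability of $\mathcal E_n$ is smooth in $\theta$, with derivatives up to order two bounded by $Kn^2$. The terms with $n\ge3$ therefore sum to $O(\varepsilon^3)$ in $C^2(D)$. Hence $g$ is $C^2$ and
$$g=m+\varepsilon g_1+\varepsilon^2(g_2-P_1g_1)+O(\varepsilon^3)\quad\text{in }C^2(D).\tag{10}$$
Here $g_1$, $g_2$, and $P_1$ are the values of $G_1$, $G_2$, and $P(\mathcal E_1)$ when all gaps are short. They do not depend on $\varepsilon$, and $g_1$ is non-decreasing in $\theta$.

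On $D_0$, the event $\mathcal E_1$ is uncertain only for the type $z_0$. So $P_1$ depends on $r$ alone, and
$$g_1(\theta)-g_1(\mathbf 1)=f(r)\mathbf 1,\qquad f(r)=\frac{\omega_1q}d\Big(\sigma_1(r/\eta)-\frac12\Big).$$
For the ordered pair of types $(z_i^+,z_i^-)$, the event $\mathcal E_2$ has probability
$$\Sigma_i(r,y)=\sigma_2\big(b_i\cdot y+\beta_i(1+r)+2r/\eta\big).$$
For every other pair, its probability depends on $r$ alone, because the $h_i$ are distinct. Writing $\perp$ for the component in $H$, we obtain on $D_0$
$$(g_2-P_1g_1)^\perp=\eta q^2\Big[\sum_ia_i\Sigma_i(r,y)+\psi(r)\Big]$$
for some smooth $H$-valued function $\psi$.

*Step 3: the cost.* Let $\lambda=\varepsilon^2\eta q^2$ and
$$C(\theta)=-\big(m+\varepsilon g_1(\mathbf 1)+\lambda\psi(0)\big)\cdot\theta+\lambda|\theta-\mathbf 1|^2/2.$$
Assumption 1 holds for small $\varepsilon$. Define $N(r,y)=-y-\sum_ia_i\Sigma_i(r,y)-\psi(r)+\psi(0)$. This function is smooth, does not depend on $\varepsilon$, and satisfies $N(0,\cdot)=V_0$. By (10),
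$$F/\varepsilon=g_1-g_1(\mathbf 1)+O(\varepsilon)\ \text{ in }C^2(D),\qquad-F^\perp/\lambda=N+O(\varepsilon)\ \text{ in }C^2(D_0).\tag{11}$$

*Step 4: the invariant surface.* Fix $r_0\in(0,\eta)$ such that $f'>0$ on $[-r_0,r_0]$, and such that $y\cdot N(r,y)<0$ for $|r|\le r_0$ and $1/4\le|y|\le\sqrt d$.

By (11), the field $-F/\varepsilon$ is, in the coordinates $(r,y)$, an $O(\varepsilon)$ perturbation of $(-f(r),0)$ on $D_0$. Multiply the perturbation by a fixed cutoff in $y$ that equals one near $B$, and regard $y$ as a point of a large torus. Theorem 2 gives a graph $r=\rho(y)$, locally invariant for $-F$ over $B$, with $\|\rho\|_{C^1}\to0$.

Let $\tilde V$ be the value of $-F^\perp/\lambda$ on this graph. By (11), $\tilde V\to V_0$ in $C^1(B)$. For small $\varepsilon$, the bound in (a) holds, $|\rho|<r_0$, and $\tilde V$ points inward on $\partial B$. So $S$ is interior to $\Theta$ and forward invariant.

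*Step 5: all complete orbits lie in $S$.* If $r\ge r_0$, the monotonicity of $g_1$ gives $g_1(\theta)-g_1(\mathbf 1)\ge f(r_0)\mathbf 1$. By (11), all components of $F$ are then bounded below by a positive constant. No coordinate increases, and the largest one is not at its lower bound. So $r$ decreases at a rate bounded away from zero. Going backward in time, we see that a complete orbit cannot have $r>r_0$. Likewise, it cannot have $r<-r_0$.

When $|r|\le r_0$, a coordinate at its upper bound has $y_j>0$, and one at its lower bound has $y_j<0$. Reflection therefore cannot increase $|y|^2$. By (11), $|y|^2$ decreases at a rate bounded away from zero while $|y|\ge1/4$. So complete orbits lie in the cylinder $\{|r|\le r_0,\ y\in B\}$, which is forward invariant and interior to $\Theta$.

In this cylinder, the time derivative of $r-\rho(y)$ is a function of $(r,y)$ that vanishes on $S$. Its partial derivative in $r$ is $-\varepsilon(f'(r)+o(1))<0$. So $|r-\rho(y)|$ decays exponentially, and must vanish on complete orbits. This proves (a).

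*Step 6: the algorithm.* The first assertion of (b) follows from (a) and Theorem 1. By Step 5, a hyperbolic unstable equilibrium of $\tilde V$ lifts to one of $-F$, the additional eigenvalue being negative. The vectors $z_i^++z_i^--2z_0$ with $\beta_i=0$ span $H$, while $z_i^--z_0\notin H$. So the values of $Z$ lie in no affine hyperplane. Long gaps exceed every $\bar u\cdot z$. Proposition 8 now completes the proof of (b).

For (c), choose an open neighborhood $O'$ of $A$ whose closure is interior to $B$ and uniformly attracted to $A$. Choose $T$ such that the flow of $\lambda\tilde V$ maps $\overline{O'}$ into $O'$ at time $T$. By continuity and Step 5, a thin enough tube $O=\{y\in O',\ |r-\rho(y)|<\delta'\}$ satisfies $\Phi_T(\overline O)\subset O$.

Let $\theta_1\in O$. By Markov's inequality, with probability $1-O(\gamma)$, the quantity $K_T\gamma\Xi$ is less than the distance from $\Phi_T(\overline O)$ to the complement of $O$. In that case, (5) gives $x(iT)\in O$ for every integer $i\geq 0$, and $L$ meets $O$. Theorem 1, applied to $L\cap O$, gives $L\subset O$. Since $L$ is an invariant subset of $S$, it lies over $A$. ∎

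PROOF of Proposition 6. In each case, apply Proposition 5 with a small $\delta$.

(a) Take a field on the interval $B$ that points inward and has $k$ hyperbolic sinks.

(b) Identify $H$ isometrically with $\mathbb C\times\mathbb R^{d-3}$, and take
$$V(y',y'')=\big((1+\mathrm i-64|y'|^2)\,y',\ -y''\big).$$
On $\partial B$, one has $y\cdot V=2|y'|^2-64|y'|^4-1/16<0$. The chain recurrent set of $V$ consists of the origin, which is hyperbolic and unstable, and the hyperbolic periodic orbit $\{|y'|=1/8,\ y''=0\}$.

The chain recurrent set is upper semicontinuous in the field, and both pieces persist as isolated invariant sets. So the only internally chain transitive sets of $\tilde V$ are one hyperbolic unstable equilibrium and one periodic orbit. Proposition 5 (b) excludes the equilibrium.

(c) Take an inward-pointing field with a nontrivial hyperbolic attractor. For example, suspend the Plykin attractor [13, Chapter 17] in a solid torus of $\mathbb R^3$, and add a contraction in the remaining $d-4$ directions. This attractor persists for $\tilde V$, and Proposition 5 (c) applies. ∎
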